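# How many roundings does a knot cost? A short error analysis of the Smoktunowicz–Kosowski–Wróbel algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoktunowicz, Kosowski and Wróbel gave one algorithm for both the Newton coefficients and the values of an interpolating polynomial. They proved that it is backward stable with respect to the function values, for distinct real or complex knots in any order. We obtain their theorem from a single count: each knot costs at most five roundings. No intermediate quantity is estimated, and real and complex data are treated together. The constants are theirs, and so are the assumptions: the relative error model of arithmetic, exactly represented data and scaled knots, and an evaluation point different from the scaled knots. The second-order term becomes explicit. We also shorten the proof of their bound for Aitken's algorithm and the scheme of divided differences.

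*AMS subject classification:* 65D05, 65G50

*Keywords:* backward stability, Lagrange form, Newton coefficients, divided differences

## 1 Introduction

This note simplifies the rounding error analysis in [7] (see also [8]) of two algorithms for polynomial interpolation. Both solve the following problem.

**Problem I.** Given distinct knots $z_0,\dots,z_N\in\mathbb C$, values $f_0,\dots,f_N\in\mathbb C$ and $z,t\in\mathbb C$, find

$$
p_n(z;t)=\sum_{j=0}^n f_j\prod_{i=0,\ i\ne j}^n\frac{z-tz_i}{z_j-z_i},\qquad n=0,\dots,N. \tag{1}
$$

The choice $t=1$ gives the values at $z$ of the successive interpolating polynomials. The choice $t=0$, $z=1$ gives the Newton coefficients. We write $\epsilon$ for the machine unit and put a tilde on computed quantities.

**Definition 1** (cf. [7]). An algorithm for Problem I is *numerically stable with constant $k_N$* if its results have the form

$$
\tilde p_n(z;t)=\sum_{j=0}^n f_j\bigl(1+\delta_j^{(n)}\bigr)\prod_{i=0,\ i\ne j}^n\frac{z-tz_i}{z_j-z_i} \tag{2}
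$$

with $|\delta_j^{(n)}|\le\epsilon k_N$.

For the scheme of divided differences, stability depends on the order of the knots. Kiełbasiński proved it for monotonically ordered real knots, as reported in [7]. The main result of [7], its Theorem 2, is that Algorithm II below needs no ordering. If the data and the products $tz_j$ are exact and $z\ne tz_j$ for all $j$, then it is stable, up to a term $\mathcal O(\epsilon^2)$, with $k_N=5(N+1)$ in real arithmetic and $k_N=(8+2\sqrt2)(N+1)$ in complex arithmetic. The proof in [7] follows the recurrences of the algorithm. It bounds eight families of intermediate errors, most of them separately for real and complex data.

The closest other work, and the shortest earlier argument that we know, is Higham's analysis of the modified Lagrange formula [4]. It concerns real data, $t=1$ and a different order of operations. Higham first estimates the computed barycentric weights and the nodal polynomial, and then combines these estimates into a count of $5n+5$ roundings. Related analyses can be found in [2] and [5].

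We also count roundings, using the counters of Stewart [6], and we claim no novelty for that technique. The simplification lies in what is counted. Once all differences are placed in one square array, the algorithm divides $f_j$ by the entries of a row, adds, and multiplies by the entries of the diagonal. The number of operations does not depend on the bracketing. The recurrences, the preliminary estimates and the case distinctions therefore drop out of the error analysis. The same count also gives Higham's bound.

Section 2 recalls the algorithms and Section 3 introduces the array. The proofs are in Section 4, where the theorems are numbered as in [7]. The main one, Theorem 2, does not depend on Section 4.1. Section 5 contains an example that can be checked by hand.

## 2 Algorithms

Both algorithms are taken from [7]. The first contains Aitken's algorithm ($t=1$) and the scheme of divided differences ($t=0$, $z=1$).

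**Algorithm I.** Put $c_k^{(0)}:=f_k$ for $k=0,\dots,N$. For $n=1,\dots,N$ and $k=0,\dots,N-n$ compute

$$
c_k^{(n)}:=\frac{(z-tz_{k+n})\,c_k^{(n-1)}-(z-tz_k)\,c_{k+1}^{(n-1)}}{z_k-z_{k+n}}. \tag{3}
$$

Return $p_n(z;t):=c_0^{(n)}$ for $n=0,\dots,N$.

The second requires $z\ne tz_j$ for all $j$.

**Algorithm II.** Put $A_0:=z-tz_0$ and $b_j^{(0)}:=f_j/(z-tz_j)$ for $j=0,\dots,N$. In step $n=1,\dots,N$ compute

$$
A_n:=(z-tz_n)A_{n-1},\qquad
b_j^{(n)}:=\frac{b_j^{(n-1)}}{z_j-z_n}\quad(j<n),\qquad
b_n^{(n)}:=\frac{b_n^{(0)}}{\prod_{i=0}^{n-1}(z_n-z_i)}.
$$

Return $p_n(z;t):=A_n\sum_{j=0}^n b_j^{(n)}$ for $n=0,\dots,N$.

## 3 Array form of Algorithm II

Define

$$
D_{ji}=z_j-z_i\quad(i\ne j),\qquad D_{jj}=z-tz_j .
$$

The same array with ones on the diagonal is a familiar device for programming barycentric weights (cf. [9]).

Let $j\le n$. Algorithm II divides $f_j$ by $D_{jj}$ at the start, by the product of the $D_{ji}$ with $i<j$ in step $j$, and by $D_{ji}$ in each later step $i$. Thus each of $D_{j0},\dots,D_{jn}$ is used exactly once in forming $b_j^{(n)}$. Also $A_n=D_{00}\cdots D_{nn}$. Up to the order and bracketing of the multiplications and divisions, the algorithm therefore evaluates

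$$
p_n(z;t)=D_{00}D_{11}\cdots D_{nn}\;\sum_{j=0}^n\frac{f_j}{D_{j0}D_{j1}\cdots D_{jn}} . \tag{4}
$$

Cancelling $D_{jj}$ shows that (4) agrees with (1) term by term.

## 4 Error analysis of algorithms

Throughout this section we make the assumptions of [7].

**(A)** The numbers $z_j,f_j,z,t$ are represented exactly, and the products $tz_j$ are computed exactly.

**(B)** Each operation $x\odot y$ returns $(x\odot y)(1+\delta)$ with $|\delta|\le c_\odot\epsilon$. In the real case every $c_\odot$ equals $1$. In the complex case $c_+=c_-=1$, $c_*=1+\sqrt2$ and $c_/=4+\sqrt2$.

As usual, this model disregards overflow and underflow. We call $c_\odot$ the *cost* of the operation. Three additions or subtractions, one multiplication and one division together cost

$$
d=3+c_*+c_/=\begin{cases}5&\text{(real case)},\\ 8+2\sqrt2&\text{(complex case)}.\end{cases}
$$

Let $\langle K\rangle$ denote any product of factors $(1+\delta_i)^{\pm1}$ with $|\delta_i|\le c_i\epsilon$ and $\sum c_i\le K$. For $K\epsilon<1$ we have the standard bound (cf. [3, Lemma 3.1])

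$$
|\langle K\rangle-1|\le\prod_i(1-c_i\epsilon)^{-1}-1\le\frac{K\epsilon}{1-K\epsilon}=:\gamma(K). \tag{5}
$$

The first inequality follows by expanding in powers of the $\delta_i$ and taking moduli. The second follows from $\prod(1-c_i\epsilon)\ge1-K\epsilon$.

We put $k_n=(n+1)d$ and assume $k_N\epsilon<1$. This does not restrict the results of [7], which are stated up to $\mathcal O(\epsilon^2)$ as $\epsilon\to0$.

### 4.1 Error analysis of Algorithm I

Let

$$
L=\max_{0\le i<j<k\le N}\frac{|z_i-z_j|+|z_j-z_k|}{|z_i-z_k|}\ \ge1,
$$

with $L=1$ if $N<2$. For $0\le k\le N-n$ and $0\le j\le N$ put

$$
\ell_{k,j}^{(n)}=\prod_{i=k,\ i\ne j}^{k+n}\frac{z-tz_i}{z_j-z_i}\quad\text{if }k\le j\le k+n,\qquad \ell_{k,j}^{(n)}=0\quad\text{otherwise}.
$$

**Theorem 1.** *Assume (A), (B) and $k_N\epsilon<1$. For $0\le n\le N$ and $0\le k\le N-n$, Algorithm I gives*

$$
\tilde c_k^{(n)}=\sum_{j=k}^{k+n}f_j\bigl(1+\delta_{k,j}^{(n)}\bigr)\ell_{k,j}^{(n)},\qquad
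|\delta_{k,j}^{(n)}|\le\gamma(nd)L^{n-1}=\epsilon\,nd\,L^{n-1}+\mathcal O(\epsilon^2).
$$

We write the algorithm as a product of bidiagonal matrices, as Higham does for divided differences [3, Section 5.3]. The identities (6) below also underlie the proof in [7]. Here they are applied to exact quantities only, so no recurrence for the errors is needed. For another analysis of the case $t=1$ see [1].

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. Write (3) as $c^{(n)}=M_nc^{(n-1)}$, where row $k$ of $M_n$ has the entries

$$
u=\frac{z-tz_{k+n}}{z_k-z_{k+n}},\qquad v=-\frac{z-tz_k}{z_k-z_{k+n}}
$$

in columns $k$ and $k+1$, and zeros elsewhere. The definition of $\ell_{k,j}^{(n)}$ gives

$$
u\,\ell_{k,j}^{(n-1)}=\frac{z_j-z_{k+n}}{z_k-z_{k+n}}\,\ell_{k,j}^{(n)},\qquad
v\,\ell_{k+1,j}^{(n-1)}=\frac{z_k-z_j}{z_k-z_{k+n}}\,\ell_{k,j}^{(n)}. \tag{6}
$$

The two fractions add up to $1$, and for $k\le j\le k+n$ their moduli add up to at most $L$. Hence the matrices $P_n=(\ell_{k,j}^{(n)})$ satisfy

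$$
M_nP_{n-1}=P_n,\qquad |M_n|\,|P_{n-1}|\le L\,|P_n|,\qquad M_1=P_1, \tag{7}
$$

where moduli and inequalities are taken entrywise.

Each of the two terms in (3) is affected by three subtractions, one multiplication and one division. So $\tilde c^{(n)}=\tilde M_n\cdots\tilde M_1f$, where each entry of $\tilde M_m$ is the corresponding entry of $M_m$ times some $\langle d\rangle$. When the matrix product is expanded, each monomial acquires a factor $\langle nd\rangle$. By (5) and (7),

$$
|\tilde M_n\cdots\tilde M_1-P_n|\le\gamma(nd)\,|M_n|\cdots|M_1|\le\gamma(nd)\,L^{n-1}|P_n| .
$$

Read entry by entry, this is the assertion. ∎

**Proposition 1.** *Under the assumptions of Theorem 1, suppose that $z_0,\dots,z_N$ lie in this order on a line in $\mathbb C$. Then Algorithm I satisfies (2) with $|\delta_j^{(n)}|\le\gamma(nd)$.*

*Proof.* For such knots $L=1$. ∎

### 4.2 Error analysis of Algorithm II

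**Theorem 2.** *Assume (A), (B), $k_N\epsilon<1$ and $z\ne tz_j$ for all $j$. For distinct knots in any order and $0\le n\le N$, Algorithm II satisfies (2) with*

$$
|\delta_j^{(n)}|\le\gamma(k_n-1)\le\epsilon k_N+\mathcal O(\epsilon^2),
$$

*where $k_N=5(N+1)$ in the real case and $k_N=(8+2\sqrt2)(N+1)$ in the complex case.*

*Proof.* In (4) the value $f_j$ is divided by $n+1$ differences, passes through at most $n$ additions, and is multiplied by $n+1$ differences. Every rounding on the way multiplies or divides the $j$th term by a factor $1+\delta$. For the additions and the final multiplication this is the distributive law.

Each difference takes one subtraction. Combining a number with $n+1$ others takes $n+1$ operations, however they are bracketed. These operations are multiplications or divisions in the first stage, and multiplications in the last. Since $c_*\le c_/$, the total cost is at most

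$$
\underbrace{(n+1)(1+c_/)}_{\text{row}}+\underbrace{n}_{\text{sum}}+\underbrace{(n+1)(1+c_*)}_{\text{diagonal}}=(n+1)d-1 .
$$

Thus (2) holds with $1+\delta_j^{(n)}=\langle k_n-1\rangle$, and (5) gives the bound. ∎

**Remark 1.** The inequality $\gamma(k_N-1)\le\epsilon k_N$ is equivalent to $k_N(k_N-1)\epsilon\le1$. Under this further condition, Algorithm II satisfies Definition 1 with no second-order term.

**Remark 2.** The proof allows any order of summation and any bracketing. Since sign changes are exact, it covers the variant in [7] that reuses $z_i-z_n$ in place of $z_n-z_i$. If the reciprocals $1/\prod_{i\ne j}D_{ji}$ are formed first, the numerator $1$ is one more operand. The real count then becomes $5n+5$, which is the bound of [4].

**Remark 3.** For the Newton coefficients all $D_{ii}$ equal $1$. If the operations with them are omitted, the cost is at most $n(1+c_/)+n$. This is $3n$ in the real case and $(6+\sqrt2)n$ in the complex case, which implies the smaller bounds noted in [7] for this problem.

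## 5 Numerical example

Take IEEE double precision with rounding to nearest, $t=0$, $z=1$ and

$$
(z_0,z_1,z_2)=(0,1,h),\qquad (f_0,f_1,f_2)=(0,1,0),\qquad h=2^{-60}.
$$

The exact Newton coefficient is $p_2(1;0)=1/(1-h)$. The difference $1-h$ is rounded to $1$.

Algorithm I finds $\tilde c_0^{(1)}=\tilde c_1^{(1)}=1$ and returns $0$, so that $\delta_1^{(2)}=-1$. The value $f_1$ reaches the result along two routes, whose contributions cancel. Theorem 1 allows this, because here $L=2^{61}-1$.

In Algorithm II the value $f_1$ has only one route. The result is $1$, so that $\delta_1^{(2)}=-h$.
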